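# Sharp Rates for Orthogonal Instruments and Debiased GMM with General Conditional Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Debiased GMM with several conditional moment restrictions relies on Orthogonal Instrumental Variables (OR-IVs). Argañaraz (2025) estimates them by a Lasso on machine-learned regressors. When these regressors converge at rate $\varepsilon_n$ and the sparsity index is $\xi$, the resulting rate is essentially $\varepsilon_n^{2\xi/(2\xi+1)}$. We correct the Lasso criterion, without training any further learner, and obtain the polynomially faster rate
$$\varepsilon_n+(\log n/n)^{\xi/(2\xi+1)}+\delta_n^{4\xi/(4\xi+1)}.$$
Here $\delta_n\le\varepsilon_n$ is the error in the derivative of the residual functions. The last term is absent if this derivative is known or the model is well posed. In those cases, first steps faster than $n^{-1/4}$ give an asymptotically normal estimator of the structural parameters under an $\ell_1$ bound alone, with no sparsity or restricted eigenvalue condition. In general the required exponent is $(4\xi+1)/(16\xi+2)$, which is $3/10$ under the $\ell_1$ bound alone. Matching minimax lower bounds show that no estimator improves these rates or thresholds.

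**Keywords:** Conditional Moment Restrictions; Debiased Inference; Generated Regressors; Minimax Rates.

**JEL classification:** C14; C31; C36.

## 1. Introduction

Many structural models are given by a few conditional moment restrictions (CMRs), each with its own conditioning variables. The restrictions involve a finite-dimensional parameter $\theta_0$ and an unknown function $\eta_0$. If $\eta_0$ is estimated by machine learning, ordinary instruments pass its regularization bias on to the estimator of $\theta_0$. OR-IVs remove this bias to first order. They are unknown, however, and inference is valid only if they are learned accurately enough.

Argañaraz (2025), henceforth A25, gives a general method for learning them. A starting instrument is regressed by Lasso on many estimated conditional expectations, and the residual is the estimated OR-IV. Suppose the regressors converge at rate $\varepsilon_n=n^{-d}$, the estimator of $\eta_0$ converges at rate $n^{-d_\eta}$, and the sparsity index is $\xi$. Under a restricted eigenvalue condition, Theorem 3 of A25 gives the rate $n^c\varepsilon_n^{2\xi/(2\xi+1)}$ for every $c>0$. Theorem 6 of A25 deduces that the debiased GMM estimator (DGMM) is asymptotically normal if
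$$d>\tfrac14,\qquad d_\eta>\tfrac14,\qquad d_\eta+\frac{2\xi}{2\xi+1}\,d>\frac12. \tag{1.1}$$

This paper improves both theorems to their optimal form. In A25 the error in the regressors is multiplied by the square root of the number of relevant regressors. We remove this factor by using the responses of the first-stage regressions together with their fitted values. The table summarizes the results. Its thresholds are the values that a common exponent $d=d_\eta$ must exceed.

| | A25 | Here, in general | Here, well posed or known derivative |
|---|---|---|---|
| Rate of the OR-IVs | $n^c\varepsilon_n^{\frac{2\xi}{2\xi+1}}$ | $\varepsilon_n+(\frac{\log n}{n})^{\frac{\xi}{2\xi+1}}+\delta_n^{\frac{4\xi}{4\xi+1}}$ | $\varepsilon_n+(\frac{\log n}{n})^{\frac{\xi}{2\xi+1}}$ |
| Threshold | $\frac{2\xi+1}{8\xi+2}$ | $\frac{4\xi+1}{16\xi+2}$ | $\frac14$ |
| Threshold at $\xi=\frac12$ | $\frac13$ | $\frac3{10}$ | $\frac14$ |

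In the last column, (1.1) is replaced by $d+d_\eta>1/2$, whatever the value of $\xi$. At $\xi=1/2$ our results need neither sparsity nor an eigenvalue condition. This matters under endogeneity, because the eigenvalue condition of A25 always fails for a compact operator and a growing dictionary.

We also prove that the last two columns cannot be improved. In particular, the familiar $n^{-1/4}$ rule is insufficient in nonlinear ill-posed models under these assumptions. Finally, the Lasso of A25 can be as slow as its stated rate, so the gain does require a different estimator.

Section 2 discusses earlier work. Section 3 sets up the model and defines the estimator. Sections 4 and 5 treat the OR-IVs and the structural parameters, respectively. Section 6 gives the lower bounds, and Section 7 concludes. All proofs are in the Supplementary Appendix.

## 2. Related Literature

First, we build on the theory of debiased moments in Chernozhukov, Escanciano, Ichimura, Newey and Robins (2022), whose first version introduced OR-IVs. The model, the projection that defines an OR-IV, the regressors and DGMM are all taken from A25. When the regressors are known, Chernozhukov, Newey and Singh (2022) obtain Lasso rates with and without an eigenvalue condition. These correspond to our term in $\log n/n$.

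Second, our criterion is a version of the debiased projected loss of Ghassami, Robins and Rotnitzky (2025). They assume that the linear equation has an exact solution and that its multiplier is known. Neither holds here: the OR-IV is the nonzero residual of the equation, and the multiplier depends on $(\theta_0,\eta_0)$. The interaction of these two features produces the exponent $4\xi/(4\xi+1)$. Orthogonal losses are also studied by Foster and Syrgkanis (2023) and Nekipelov, Semenova and Syrgkanis (2018). Our handling of an indefinite Gram matrix follows Loh and Wainwright (2015) and Datta and Zou (2017).

Third, Bennett et al. (2023), Bakhitov (2026) and Shen et al. (2026) estimate debiasing functions under endogeneity. They approximate those functions within classes specified in advance, whereas the regressors here are learned by arbitrary methods. Their assumptions and ours are not nested.

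Lastly, our lower bounds treat the first steps as black boxes of given accuracy, as in Balakrishnan, Kennedy and Wasserman (2023). Two of our three constructions adapt their mixture argument and the sparse priors of Cai and Guo (2017) and Bradic et al. (2019). The third, which gives the thresholds above $1/4$, appears to be new. Knowing more about a learner than its error rate can lead to different limits; see Gu, Yin, Cai and Fan (2026).

**Notation:** We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|_1$ for the $\ell_1$ norm. For functions of an observation, $\langle a,b\rangle=\mathbb E[a'b]$ and $\|a\|^2=\langle a,a\rangle$, with estimated objects held fixed. Given functions $M_1,\dots,M_r$, we put $M\beta=\sum_k\beta_kM_k$. The vector $\Delta_T$ agrees with $\Delta$ on the index set $T$ and vanishes elsewhere. The model and the law of the data may change with $n$. The constant $K\ge1$, the exponents, the dimension of $\theta$, and the numbers of CMRs, instruments and folds are fixed. The letter $C$ denotes constants that do not depend on $n$.

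## 3. Computation of the OR-IVs

### 3.1 General Setting

We observe iid copies $W_1,\dots,W_n$ of $W$. The residual vector $m=(m_1,\dots,m_J)'$ satisfies
$$\mathbb E[m_j(W,\theta_0,\eta_0)\mid Z_j]=0,\qquad j=1,\dots,J.$$
The function $\eta_0$ lies in a closed subspace $\mathcal H$ of $L^2(V)^p$. No relation among $V,Z_1,\dots,Z_J$ is imposed.

Let $L^2(Z)$ be the space of square-integrable vectors $(g_1(Z_1),\dots,g_J(Z_J))'$. The orthogonal projection onto it is given by $(\Pi x)_j=\mathbb E[x_j\mid Z_j]$. Put $h(\eta)=\Pi m(\cdot,\theta_0,\eta)$. As in A25, the derivative of $h$ at $\eta_0$ has the form
$$Sb=\Pi(\nu b),\qquad b\in\mathcal H,$$
where the $J\times p$ matrix $\nu(W)$ is known up to $(\theta_0,\eta_0)$.

Fix a starting instrument $f\in L^2(Z)$, and let $f^*$ be its projection onto the closure of the range of $S$. The associated OR-IV is $\kappa_0=f-f^*$. It satisfies $S^*\kappa_0=0$, where $S^*$ is the adjoint of $S$. Given a dictionary $\gamma_1,\dots,\gamma_r\in L^2(Z)$, define
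$$\alpha_k=S^*\gamma_k,\qquad M_k=S\alpha_k.$$

The algorithm of A25 computes a plug-in estimate $\hat\nu$. It then obtains $\hat\alpha_k$ by regression on $V$, and $\hat M_k$ by regression on the $Z_j$. We call these objects, together with $\hat\eta$ and a preliminary estimate $\tilde\theta$, the *pilots*. The OR-IV is estimated by $f-\hat M\beta$, where $\beta$ minimizes
$$\mathbb E_n|f-\hat M\beta|^2+2\lambda_n\|\beta\|_1 \tag{3.1}$$
and $\mathbb E_n$ is a sample average.

**Example: Production Functions.** Let $Y_t$ be output, $X_t$ the inputs, and $V_t$ the inputs together with a proxy for productivity. For $t=1,2$, the residuals
$$Y_t-\eta_t(V_t),\qquad Y_{t+1}-F(X_{t+1},\theta_p)-\theta_\omega\{\eta_t(V_t)-F(X_t,\theta_p)\}$$
have mean zero given $V_t$ at the true parameters. Hence $Sb=-(b_1,\theta_{0\omega}b_1,b_2,\theta_{0\omega}b_2)'$. $\square$

### 3.2 Estimation of OR-IVs

The difficulty with (3.1) is that $\kappa_0$ is orthogonal to each $M_k$ but not to $\hat M_k$. Every coordinate of the gradient can therefore be biased by $\varepsilon_n$. By contrast, $\kappa_0$ is exactly orthogonal to $\nu\hat\alpha_k$, however inaccurate $\hat\alpha_k$ may be. The following algorithm uses this fact.

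**Step 1:** Compute the pilots on one subsample, and set $U_k=\hat\nu\hat\alpha_k$.

**Step 2:** On a disjoint subsample containing a fixed fraction of the data, compute
$$\hat F_k=\mathbb E_n[f'U_k],\qquad \hat G_{kl}=\mathbb E_n[U_k'\hat M_l+\hat M_k'U_l-\hat M_k'\hat M_l].$$

**Step 3:** Given $B\ge1$ and $\lambda_n>0$, let $\hat\beta$ be any local minimizer of
$$\beta'\hat G\beta-2\hat F'\beta+2\lambda_n\|\beta\|_1\quad\text{subject to}\quad\|\beta\|_1\le B. \tag{3.2}$$

**Step 4:** Report $\hat\kappa=f-\hat M\hat\beta$.

The matrix $\hat G$ need not be positive semidefinite. One may replace it by the nearest positive semidefinite matrix in the entrywise maximum norm. The program then becomes convex, and all results below remain valid.

## 4. Asymptotic Properties of OR-IVs

Let $\bar\varepsilon_n=\sqrt{\log n/n}$, let $\varepsilon_n=n^{-d}$ with $0<d<1/2$, and let $0\le\delta_n\le\varepsilon_n$.

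**Assumption 1.** We have $r\le n^K$. With probability approaching one, the following hold for all $k$:

i) $\|\gamma_k\|\le K$, $\hat\alpha_k\in\mathcal H$, $\hat M_k\in L^2(Z)$, and $|f|,|\kappa_0|,|\nu|,|\hat\nu|,|\hat\alpha_k|,|\hat M_k|\le K$ a.s.;

ii) $\|\hat\alpha_k-\alpha_k\|\le K\varepsilon_n$, $\|\hat M_k-M_k\|\le K\varepsilon_n$, and $\|\hat\nu-\nu\|\le K\delta_n$.

Part ii) plays the role of Assumption 9 of A25, under which every ingredient of $\hat M_k$ converges at rate $n^{-d}$. We state it directly for $\hat\alpha_k$ and $\hat\nu$. Part i) extends the boundedness that A25 imposes on the regressors to the other functions involved.

The next two assumptions are needed only for some of the results. The first is the restricted eigenvalue condition of A25, without its bound on the largest eigenvalue.

**Assumption 2.** $|\Delta_T|\le K\|M\Delta\|$ whenever $\#T\le\varepsilon_n^{-2}$ and $\|\Delta_{T^c}\|_1\le3\|\Delta_T\|_1$.

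**Assumption 3.** Either $\delta_n=0$, or $\|\alpha\Delta\|\le K(\|M\Delta\|+\varepsilon_n\|\Delta\|_1)$ for all $\Delta\in\mathbb R^r$.

The case $\delta_n=0$ includes partially linear instrumental variable models, with any degree of ill-posedness. The next lemma gives further cases, and shows that Assumption 2 is restrictive.

**Lemma 1.** *Let Assumption 1 hold. Then Assumption 3 holds, possibly with a larger $K$, in each of the following cases:*

*i) the model is well posed, meaning that $\|b\|\le K\|Sb\|$ for all $b$ orthogonal to the null space of $S$;*

*ii) Assumption 2 holds and $\|\gamma\Delta\|\le K|\Delta|$ for all $\Delta$, as for an orthonormal dictionary.*

*If $S$ is a fixed compact operator and $r\to\infty$, then Assumption 2 fails for all large $n$.*

Our first main result is an oracle inequality.

**Theorem 2.** *Let Assumption 1 hold. There are constants $C_0$ and $C$, depending only on $K$ and the sample fraction in Step 2, with the following property. If $\lambda_n\ge C_0B(\bar\varepsilon_n+\varepsilon_n^2)$, then with probability approaching one, for every $\beta$ with $\|\beta\|_1\le B$:*

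*i) we have*
$$\|\hat\kappa-\kappa_0\|\le C\big\{\|f^*-M\beta\|+B\varepsilon_n+\sqrt{B\lambda_n}+B^{1/3}\delta_n^{2/3}\big\};$$

*ii) if Assumption 2 holds and $\beta$ has at most $s\le\varepsilon_n^{-2}$ nonzero entries,*
$$\|\hat\kappa-\kappa_0\|\le C\big\{\|f^*-M\beta\|+B\varepsilon_n+\sqrt s\,\lambda_n+\delta_n^2/\lambda_n\big\}.$$

*Under Assumption 3, the last term can be deleted from both bounds.*

The assumptions of A25 provide a vector $\beta_*$ with $O(\varepsilon_n^{-2/(2\xi+1)})$ nonzero entries and approximation error $O(\varepsilon_n^{2\xi/(2\xi+1)})$. Appendix D of that paper assumes throughout that $\|\beta_*\|_1$ is bounded. Part ii) with $\beta=\beta_*$ and $\lambda_n=\varepsilon_n$ therefore recovers the rate of A25, without the factor $n^c$.

Theorem 2 also permits a much smaller penalty, so that more terms can be fitted. To benefit from this, the approximation error must keep decreasing beyond the single value of $s$ used in A25. We therefore state approximate sparsity for every $s$, as is customary (Bradic et al., 2019). From now on $B$ is fixed.

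**Assumption 4.** For some $\xi\ge1/2$ and every integer $s\ge1$, there is a $\beta$ with at most $s$ nonzero entries such that $\|\beta\|_1\le B$ and $\|f^*-M\beta\|\le K(s^{-\xi}+\varepsilon_n)$.

For $\xi=1/2$ this imposes no sparsity. By (A.1) below, it holds whenever $f^*$ is within $O(\varepsilon_n)$ of the set $\{M\beta:\|\beta\|_1\le B\}$. For the same reason, the condition with any smaller positive index implies the condition with $\xi=1/2$.

Define the rates and the baseline penalty
$$\mu_n^\circ=\varepsilon_n+\bar\varepsilon_n^{\,2\xi/(2\xi+1)},\qquad \mu_n=\mu_n^\circ+\delta_n^{4\xi/(4\xi+1)},\qquad \lambda_n^\circ=C_1B(\bar\varepsilon_n+\varepsilon_n^2),$$
where $C_1\ge C_0$ is any constant.

**Theorem 3.** *Let Assumptions 1 and 4 hold. If $\xi>1/2$, let Assumption 2 hold as well.*

*i) With $\lambda_n=\lambda_n^\circ+\delta_n^{(4\xi+2)/(4\xi+1)}$, we have $\|\hat\kappa-\kappa_0\|=O_p(\mu_n)$.*

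*ii) Under Assumption 3 and with $\lambda_n=\lambda_n^\circ$, we have $\|\hat\kappa-\kappa_0\|=O_p(\mu_n^\circ)$.*

Each of the three terms of $\mu_n$ is smaller than $\varepsilon_n^{2\xi/(2\xi+1)}$ by a power of $n$. When $d\ge1/4$, the penalty in ii) has the usual order $\sqrt{\log n/n}$, which depends on neither $d$ nor $\xi$.

**Example:** In the production function model $\|Sb\|\ge\|b\|$, so Assumption 3 holds. Moreover $U_k=\hat M_k$, so the criteria (3.1) and (3.2) differ by a constant. In this model, Theorem 3 ii) thus applies to the Lasso of A25 itself, with the sample split, constraint and penalty used here. $\square$

## 5. Asymptotic Properties of DGMM

Partition the sample into $L\ge2$ folds $I_\ell$ of equal size. Take $q$ starting instruments, and let $\boldsymbol\kappa_0$ be the $q\times J$ matrix whose rows are their OR-IVs. Compute $\hat\eta_\ell$, $\tilde\theta_\ell$ and $\hat{\boldsymbol\kappa}_\ell$ by the algorithm above, using the observations outside $I_\ell$. The DGMM estimator $\hat\theta$ minimizes $\hat\psi(\theta)'\hat\Lambda\hat\psi(\theta)$ over $\Theta$, where $\hat\Lambda$ is symmetric and positive semidefinite and
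$$\hat\psi(\theta)=\frac1n\sum_{\ell=1}^L\sum_{i\in I_\ell}\hat{\boldsymbol\kappa}_\ell(Z_i)\,m(W_i,\theta,\hat\eta_\ell).$$

Let $\rho_n=n^{-d_\eta}$ with $d\le d_\eta<1/2$. The ordering $d\le d_\eta$ is that of A25, where $\hat\eta$ is an ingredient of $\hat M_k$. Write $m_0=m(\cdot,\theta_0,\eta_0)$ and $\dot m_0=\partial_\theta m(\cdot,\theta_0,\eta_0)$. The next assumption collects the usual smoothness conditions.

**Assumption 5.** For a norm $\|\cdot\|_\Xi$ and every $\ell$:

i) $\|\hat\eta_\ell-\eta_0\|_\Xi=O_p(\rho_n)$. Whenever $\|\eta-\eta_0\|_\Xi\le1/K$,
$$\|h(\eta)\|\le K\|\eta-\eta_0\|_\Xi,\qquad |\mathbb E[\boldsymbol\kappa_0h(\eta)]|\le K\|\eta-\eta_0\|_\Xi^2.$$

ii) $|m_0|^2$ and $|\dot m_0|$ are uniformly integrable in $n$. Also, $\|m(\cdot,\theta,\hat\eta_\ell)-m_0\|\overset p\to0$ for $\theta=\theta_0$ and for $\theta=\tilde\theta_\ell$.

iii) The ball $|\theta-\theta_0|\le1/K$ lies in $\Theta$, and $m$ is continuously differentiable in $\theta$ on it. For every sequence $t_n\to0$,
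$$\mathbb E\sup_{|\theta-\theta_0|\le t_n}|\partial_\theta m(W,\theta,\hat\eta_\ell)-\dot m_0|\overset p\to0.$$

iv) $\mathbb E[\boldsymbol\kappa_0\dot m_0]\to\Upsilon$ and $\mathbb E[\boldsymbol\kappa_0m_0m_0'\boldsymbol\kappa_0']\to\Psi$.

Let $\Sigma=(\Upsilon'\Lambda\Upsilon)^{-1}\Upsilon'\Lambda\Psi\Lambda\Upsilon(\Upsilon'\Lambda\Upsilon)^{-1}$. Its estimator $\hat\Sigma$ uses $\hat\Lambda$, the Jacobian $\hat\Upsilon=\partial_\theta\hat\psi(\hat\theta)$, and the sample second moment $\hat\Psi$ of the summands of $\hat\psi$ evaluated at $\tilde\theta_\ell$.

**Theorem 4.** *Let the conditions of Theorem 3 i) hold for each instrument and fold, and let Assumption 5 hold. As in A25, suppose that $\hat\theta-\theta_0\overset p\to0$, $\hat\Lambda\overset p\to\Lambda$, and $\Upsilon'\Lambda\Upsilon$ is nonsingular. Then*
$$\hat\theta-\theta_0=O_p(n^{-1/2}+\rho_n\mu_n).$$
*Suppose in addition that*
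$$d+d_\eta>\tfrac12, \tag{5.1}$$
$$\sqrt n\,\rho_n\,\delta_n^{4\xi/(4\xi+1)}\to0. \tag{5.2}$$
*Then $\sqrt n(\hat\theta-\theta_0)\overset d\to N(0,\Sigma)$ and $\hat\Sigma\overset p\to\Sigma$.*

*Under the conditions of Theorem 3 ii), the same conclusions hold with $\mu_n^\circ$ in place of $\mu_n$, and (5.2) is not needed.*

Together, (5.1) and (5.2) are strictly weaker than (1.1), even when $\delta_n=\varepsilon_n$. They allow the regressors to converge more slowly than $n^{-1/4}$. If $\nu$ is Lipschitz in $(\theta,\eta)$ and $\tilde\theta$ converges as fast as $\hat\eta$, the natural choice is $\delta_n=\rho_n$. Condition (5.2) then reads
$$d_\eta>\frac{4\xi+1}{16\xi+2}. \tag{5.3}$$

The proof uses only the rate and the boundedness of $\hat{\boldsymbol\kappa}_\ell$. Hence normality also holds under (1.1) with the sparsity and eigenvalue conditions of A25, by the discussion after Theorem 2.

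For the same reason, inference does not require knowledge of $\xi$. When $\delta_n=\rho_n$, take $\lambda_n=\lambda_n^\circ+\sqrt n\rho_n^3\log n$. This gives $\rho_n\delta_n^2/\lambda_n=o(n^{-1/2})$. Under (5.3), this penalty is eventually smaller than that of Theorem 3 i), so the other terms in Theorem 2 remain $O(\mu_n)$.

## 6. Optimality of the Rates

A *design* consists of the residual functions, the space $\mathcal H$, a dictionary, one starting instrument, and nonrandom pilots. An estimator may use the design and the $n$ observations in any way.

The designs below are two-step models with scalar $\theta_0$, and $\|\cdot\|_\Xi$ is the $L^2$ norm. In each of them $(\theta_0,\eta_0)$ is identified and $|\Upsilon|\ge1/2$. All eigenvalues of the Gram matrix of the $M_k$ lie in $[1/16,2]$.

**Theorem 5.** *Fix $\xi\ge1/2$ and $0<d\le d_\eta<1/2$, and let $\delta_n=\rho_n$. There are constants $K,c>0$ and, for each large $n$, a design and a finite set $\mathcal P_n$ of laws with the following properties. Assumptions 1, 2, 4 and 5 hold uniformly over $\mathcal P_n$ with $B=1$, and*
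$$\liminf_{n\to\infty}\ \inf_{\check\kappa}\ \max_{P\in\mathcal P_n}P\big(\|\check\kappa-\kappa_0\|\ge c\mu_n\big)\ge\tfrac12,$$
$$\liminf_{n\to\infty}\ \inf_{\check\theta}\ \max_{P\in\mathcal P_n}P\big(|\check\theta-\theta_0|\ge c\rho_n\mu_n\big)\ge\tfrac12.$$
*The same statement holds with $\mu_n^\circ$ in place of $\mu_n$ for well-posed designs in which $\nu$ is known.*

Both rates in Theorem 3 are therefore minimax optimal, including the logarithm. If (5.1) is strictly reversed, no estimator is uniformly $\sqrt n$-consistent, even in well-posed linear models. Without Assumption 3, the same is true if (5.3) is strictly reversed.

The uncorrected Lasso does not attain these bounds.

**Proposition 6.** *Fix $\xi,d,d_\eta$ as in Theorem 5. There is a sequence of well-posed designs with known $\nu$, and of laws satisfying Assumptions 1–5, for which the following holds for every choice of $\lambda_n>0$. The OR-IV estimator based on (3.1) has error of exact order $\varepsilon_n^{2\xi/(2\xi+1)}$. The resulting DGMM estimator has error of exact order $\rho_n\varepsilon_n^{2\xi/(2\xi+1)}$ in probability.*

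## 7. Final Remarks

We have found the optimal rate for OR-IVs built from black-box regressors. We have also found, up to its boundary, the region of first-step rates that permits $\sqrt n$ inference. The required change to the algorithm of A25 uses only quantities that the algorithm already computes.

Some questions remain. Like A25, we assume coefficients that are bounded in $\ell_1$, and we take the identifying instruments as given. Theorem 2 allows a growing radius $B$, but we do not claim that it is sharp in that case. We have also not studied data-driven choices of $B$ and $C_1$.

# Supplementary Appendix

We drop the subscript $n$ from rates and penalties, and take $n$ large.

## A. Asymptotic Results of OR-IVs

Assumption 1 implies that $S$ has operator norm at most $K$, so $\|M_k\|\le K^3$.

We use Maurey's sampling argument. Given $\Delta\ne0$, let $\Delta^*$ be the average of $s$ independent vectors, each equal to $\|\Delta\|_1\operatorname{sign}(\Delta_k)$ times the $k$th unit vector with probability $|\Delta_k|/\|\Delta\|_1$. Then $\Delta^*$ has mean $\Delta$, has at most $s$ nonzero entries, and satisfies $\|\Delta^*\|_1\le\|\Delta\|_1$. With $\mathbb E^*$ denoting expectation over these draws, independence gives
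$$\mathbb E^*\|M\Delta^*-M\Delta\|^2\le K^6\|\Delta\|_1^2/s. \tag{A.1}$$

**Proof of Lemma 1:** Case i) follows because $\alpha\Delta=S^*\gamma\Delta$ is orthogonal to the null space of $S$.

For ii), we use the transfer argument of Oliveira (2016) with $s=\lfloor\varepsilon^{-2}\rfloor$. Assumption 2 applies to $\Delta^*$ with $T$ equal to its support. Therefore
$$|\Delta|^2\le\mathbb E^*|\Delta^*|^2\le K^2\,\mathbb E^*\|M\Delta^*\|^2\le K^2\big(\|M\Delta\|^2+K^6\|\Delta\|_1^2/s\big).$$
Since $\|\alpha\Delta\|\le K\|\gamma\Delta\|\le K^2|\Delta|$, Assumption 3 follows.

If $S$ is fixed and compact, all the $M_k$ lie in one compact set. Hence $\min_{k\ne l}\|M_k-M_l\|\to0$ as $r\to\infty$. Assumption 2 then fails for $T=\{k\}$, with $\Delta$ the difference of the $k$th and $l$th unit vectors. $\blacksquare$

Let $\tilde M_k=\Pi U_k$. On the event in Assumption 1,
$$\|\tilde M_k-M_k\|\le\|(\hat\nu-\nu)\hat\alpha_k\|+\|\nu(\hat\alpha_k-\alpha_k)\|\le2K^2\varepsilon. \tag{A.2}$$

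**Lemma 7.** *Under Assumption 1 there is a constant $C_0$ such that, with probability approaching one,*
$$\max_k|\hat F_k-\langle f,\tilde M_k\rangle|+\max_{k,l}|\hat G_{kl}-\langle\tilde M_k,\tilde M_l\rangle|\le\tfrac14C_0(\bar\varepsilon+\varepsilon^2).$$

**Proof of Lemma 7:** Condition on the pilots. Since $f$ and $\hat M_k$ belong to $L^2(Z)$,
$$\mathbb E\hat F_k=\langle f,\tilde M_k\rangle,\qquad \mathbb E\hat G_{kl}=\langle\tilde M_k,\tilde M_l\rangle-\langle\hat M_k-\tilde M_k,\hat M_l-\tilde M_l\rangle.$$
By (A.2), the last inner product is at most $9K^4\varepsilon^2$ in absolute value. There are at most $2n^{2K}$ entries, and each is an average of bounded iid variables. By Hoeffding's inequality and a union bound, all are within $C\bar\varepsilon$ of their means with probability at least $1-1/n$. $\blacksquare$

The matrix with entries $\langle\tilde M_k,\tilde M_l\rangle$ is positive semidefinite. Projecting $\hat G$ as in Section 3.2 thus at most doubles its error. Lemma 7 is the only property of the symmetric matrix $\hat G$ used below, so the proofs also cover the convex variant.

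**Proof of Theorem 2:** Work on the events in Assumption 1 and Lemma 7. Fix $\beta$ with $\|\beta\|_1\le B$, and put
$$\Delta=\hat\beta-\beta,\qquad x=\|\tilde M\Delta\|,\qquad y=\|M\Delta\|,\qquad e=\|f^*-M\beta\|+B\varepsilon.$$
Since $\|\Delta\|_1\le2B$, Assumption 1 and (A.2) give
$$\|\hat\kappa-\kappa_0\|=\|\hat M\hat\beta-f^*\|\le y+Ce,\qquad y\le x+Ce,\qquad\|\tilde M\beta-f^*\|\le Ce. \tag{A.3}$$
It therefore suffices to bound $y$.

*The basic inequality.* A small step from $\hat\beta$ toward $\beta$ cannot decrease (3.2). By convexity of the $\ell_1$ norm,
$$(\hat G\hat\beta-\hat F)'\Delta\le\lambda(\|\beta\|_1-\|\hat\beta\|_1).$$
By Lemma 7 and the condition on $\lambda$, the left side differs by at most $\lambda\|\Delta\|_1/4$ from
$$\langle\tilde M\hat\beta-f,\tilde M\Delta\rangle=x^2+\langle\tilde M\beta-f^*,\tilde M\Delta\rangle-\langle\kappa_0,\tilde M\Delta\rangle.$$
By (A.3), the first two terms on the right sum to at least $x^2/2-Ce^2$, and hence to at least $y^2/4-Ce^2$.

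For the third term, $\hat\alpha\Delta\in\mathcal H$ implies $\langle\kappa_0,\nu\hat\alpha\Delta\rangle=\langle\kappa_0,S\hat\alpha\Delta\rangle=0$. Thus
$$|\langle\kappa_0,\tilde M\Delta\rangle|=|\langle\kappa_0,(\hat\nu-\nu)\hat\alpha\Delta\rangle|\le K^2\delta\|\hat\alpha\Delta\|\le K^2\delta\|\alpha\Delta\|+2K^3B\varepsilon^2.$$
Write $N=K^2\delta\|\alpha\Delta\|$. Since $B\varepsilon^2\le e^2$, we obtain
$$\tfrac14y^2\le Ce^2+N+\lambda\big(\tfrac14\|\Delta\|_1+\|\beta\|_1-\|\hat\beta\|_1\big). \tag{A.4}$$

*Bounds on $N$.* The standard interpolation argument for inverse problems gives
$$\|\alpha\Delta\|^2=\langle\gamma\Delta,SS^*\gamma\Delta\rangle\le K\|\Delta\|_1\,y.$$
Hence $N\le C\delta\sqrt{\|\Delta\|_1y}$. Applying Young's inequality in two ways yields
$$N\le\tfrac18y^2+CB^{2/3}\delta^{4/3}, \tag{A.5}$$
$$N\le\tfrac14\lambda\|\Delta\|_1+C\delta^2y/\lambda\le\tfrac14\lambda\|\Delta\|_1+\tfrac18y^2+C\delta^4/\lambda^2. \tag{A.6}$$
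Under Assumption 3 we also have, using $\delta\le\varepsilon$,
$$N\le K^3\delta(y+2B\varepsilon)\le\tfrac18y^2+Ce^2. \tag{A.7}$$

*Part i).* The last term of (A.4) is at most $2B\lambda$. Substituting (A.5), or (A.7) under Assumption 3, gives the claim.

*Part ii).* Let $T$ be the support of $\beta$. Then $\|\beta\|_1-\|\hat\beta\|_1\le\|\Delta_T\|_1-\|\Delta_{T^c}\|_1$. By (A.4) and (A.6),
$$\tfrac18y^2\le Ce^2+C\delta^4/\lambda^2+\tfrac12\lambda\big(3\|\Delta_T\|_1-\|\Delta_{T^c}\|_1\big).$$
Under Assumption 3, (A.7) gives the same inequality without the term $C\delta^4/\lambda^2$.

If the last bracket is positive, Assumption 2 applies to $\Delta$ and bounds the bracket by $3\sqrt s|\Delta_T|\le3K\sqrt s\,y$. This bound is trivially valid if the bracket is not positive. Solving the resulting quadratic inequality in $y$ proves ii). $\blacksquare$

**Proof of Theorem 3:** In this proof, let $\mu$ denote the rate claimed in the part under consideration. Since $\xi\ge1/2$, we have $\varepsilon^2\le\varepsilon^{1+1/(2\xi)}$. Hence $\lambda\le C\mu^{1+1/(2\xi)}$ in both parts.

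Take $s=\lfloor\mu^{-1/\xi}\rfloor$, so that $1\le s\le\varepsilon^{-2}$. The vector $\beta$ from Assumption 4 satisfies $\|f^*-M\beta\|\le C\mu$.

If $\xi>1/2$, apply Theorem 2 ii). We have $\sqrt s\,\lambda\le C\mu$, and in part i) also $\delta^2/\lambda\le\delta^{4\xi/(4\xi+1)}\le\mu$.

If $\xi=1/2$, apply Theorem 2 i). We have $\sqrt\lambda\le C\mu$, and in part i) also $\delta^{2/3}\le\mu$. $\blacksquare$

## B. Asymptotic Results of the Parameter of Interest

**Proof of Theorem 4:** Given Theorem 3, this is the standard cross-fitting argument. Let $\mu$ be the applicable rate. With probability approaching one, $|\hat{\boldsymbol\kappa}_\ell|\le C$ a.s. For uniformly integrable $H\ge0$ and any $A>0$,
$$\mathbb E[|\hat{\boldsymbol\kappa}_\ell-\boldsymbol\kappa_0|H]\le A\|\hat{\boldsymbol\kappa}_\ell-\boldsymbol\kappa_0\|+C\,\mathbb E[H1\{H>A\}].$$
Letting first $n$ and then $A$ diverge gives
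$$\mathbb E[|\hat{\boldsymbol\kappa}_\ell-\boldsymbol\kappa_0|H]=o_p(1). \tag{B.1}$$

Define
$$D_\ell(\theta)=\hat{\boldsymbol\kappa}_\ell\,m(\cdot,\theta,\hat\eta_\ell)-\boldsymbol\kappa_0m_0=\hat{\boldsymbol\kappa}_\ell\{m(\cdot,\theta,\hat\eta_\ell)-m_0\}+(\hat{\boldsymbol\kappa}_\ell-\boldsymbol\kappa_0)m_0.$$
By Assumption 5 ii) and (B.1) with $H=|m_0|^2$, both $\|D_\ell(\theta_0)\|$ and $\|D_\ell(\tilde\theta_\ell)\|$ are $o_p(1)$. By iterated expectations and Assumption 5 i),
$$\mathbb ED_\ell(\theta_0)=\mathbb E[\boldsymbol\kappa_0h(\hat\eta_\ell)]+\mathbb E[(\hat{\boldsymbol\kappa}_\ell-\boldsymbol\kappa_0)h(\hat\eta_\ell)]=O_p(\rho^2+\rho\mu).$$
Note that $\rho\le\varepsilon\le\mu$. Apply Chebyshev's inequality on each fold, conditionally on the other folds, to get
$$\hat\psi(\theta_0)=\frac1n\sum_{i=1}^n(\boldsymbol\kappa_0m_0)(W_i)+O_p(\rho\mu)+o_p(n^{-1/2}). \tag{B.2}$$

Choose $t_n\to0$ such that $|\hat\theta-\theta_0|\le t_n$ with probability approaching one. Assumption 5 iii), (B.1) with $H=|\dot m_0|$, and the conditional Markov inequality give
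$$\sup_{|\theta-\theta_0|\le t_n}\Big|\partial_\theta\hat\psi(\theta)-\frac1n\sum_{i=1}^n(\boldsymbol\kappa_0\dot m_0)(W_i)\Big|=o_p(1).$$
The average converges in probability to $\Upsilon$, by the weak law for uniformly integrable arrays. Hence $\hat\Upsilon\overset p\to\Upsilon$ and
$$\hat\psi(\hat\theta)=\hat\psi(\theta_0)+\{\Upsilon+o_p(1)\}(\hat\theta-\theta_0).$$
The first-order condition $\hat\Upsilon'\hat\Lambda\hat\psi(\hat\theta)=0$ now yields
$$\hat\theta-\theta_0=-\{(\Upsilon'\Lambda\Upsilon)^{-1}\Upsilon'\Lambda+o_p(1)\}\hat\psi(\theta_0).$$
Together with (B.2), this proves the rate.

Condition (5.1) gives $\sqrt n\rho\varepsilon\to0$. It also implies $d_\eta>1/4$, so
$$\sqrt n\rho\,\bar\varepsilon^{\,2\xi/(2\xi+1)}\le\sqrt n\rho\,\bar\varepsilon^{\,1/2}\to0.$$
With (5.2) where it is needed, we get $\sqrt n\rho\mu\to0$. Uniform integrability of $|m_0|^2$ gives the Lindeberg condition, and asymptotic normality follows from (B.2).

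Finally, the average of $|D_\ell(\tilde\theta_\ell)|^2$ over $I_\ell$ is $o_p(1)$ by the conditional Markov inequality. The Cauchy–Schwarz inequality and the weak law give $\hat\Psi\overset p\to\Psi$. Hence $\hat\Sigma\overset p\to\Sigma$. $\blacksquare$

## C. Proofs of Results in Section 6

### C.1 A Mixture Bound

Let $V$ be uniform on $[0,1]$. Its binary digits define independent uniform signs $R_0,R_1,\dots$. We observe $W=(V,O)$ with $O\in\{-1,1\}^N$.

Take vectors $a_0,a_1\in\mathbb R^N$ and finitely many functions $u_\omega(V)$, with $\|a_0\|_1\le1/2$ and $\|a_1\|_1|u_\omega|\le1/2$. Define
$$P_\omega(O=o\mid V)=2^{-N}\{1+o'a_0+u_\omega(V)\,o'a_1\}.$$
Under this law, $\mathbb E[O\mid V]=a_0+u_\omega a_1$. Let $P_\star$ be the law obtained by setting $a_1=0$, and let $\bar P$ be the uniform mixture of the product laws $P_\omega^n$.

**Lemma 8.** *For some $\chi\in[0,2|a_1|^2]$ and independent uniform indices $\omega,\omega'$,*
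$$\int\Big(\frac{d\bar P}{dP_\star^n}\Big)^2dP_\star^n=\mathbb E_{\omega,\omega'}\big(1+\chi\langle u_\omega,u_{\omega'}\rangle\big)^n. \tag{C.1}$$

**Proof of Lemma 8:** The likelihood ratio of one observation is $1+u_\omega(V)\zeta$, where $\zeta=O'a_1/(1+O'a_0)$. Under $P_\star$, the variable $\zeta$ is independent of $V$ and has mean zero. Its variance is
$$\chi=2^{-N}\sum_o\frac{(o'a_1)^2}{1+o'a_0}\le2|a_1|^2.$$
Expanding the square in (C.1) and using independence across observations gives the result. $\blacksquare$

If (C.1) tends to one, the total variation distance between $\bar P$ and $P_\star^n$ tends to zero. This happens in particular when there are $4^n$ orthogonal functions with $\|u_\omega\|\le1$, and $|a_1|\le1$. In that case (C.1) is at most $1+(3/4)^n$.

We use the usual reduction to testing. Suppose that two families of laws have mixtures at total variation distance $o(1)$, and that the target differs by at least $2x$ between the families. Then every estimator has error at least $x$, with probability at least $1/2-o(1)$, under some member of one family. Otherwise we could distinguish the mixtures by checking whether the estimate is at distance less than $x$ from a target value of the first family. Below, each $Z_j$ is either $V$ or a constant, so the norm of $L^2(Z)$ is the same under all laws.

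### C.2 A Well-Posed Linear Model

Let $O=(Y,D)$ and $\mathcal H=L^2(V)$. The CMRs are
$$\mathbb E[Y-\eta(V)\mid V]=0,\qquad\mathbb E[D\eta(V)-\theta]=0.$$
Here $\nu=(-1,D)'$ is known. With $\pi=\mathbb E[D\mid V]$,
$$Sb=(-b,\langle\pi,b\rangle),\qquad S^*g=-g_1+\pi g_2,\qquad\theta_0=\langle\pi,\eta_0\rangle.$$
Thus $\|b\|^2\le\|Sb\|^2\le2\|b\|^2$. For the starting instrument $f=(0,1)$,
$$\kappa_0=\frac{(\pi,1)}{1+\|\pi\|^2},\qquad f^*=\frac{S\pi}{1+\|\pi\|^2}. \tag{C.2}$$
Indeed, these functions sum to $f$, the first is annihilated by $S^*$, and the second is in the range of $S$.

*The sparse design.* Let $\gamma_k=(-R_k,0)$ for $1\le k\le r$. Then $\alpha_k=R_k$ and $M_k=(-R_k,\langle\pi,R_k\rangle)$, and the Gram eigenvalues lie in $[1,2]$. Take the pilots $\hat\alpha_k=R_k$ and $\hat M_k=(-R_k,0)$. For a set $\omega$ of $s$ indices, put
$$u_\omega=s^{-1/2}\sum_{k\in\omega}R_k,\qquad\tau=s^{-\xi}/4,\qquad\pi=\tau u_\omega.$$
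Then $|\pi|\le\tau\sqrt s\le1/4$, and
$$\|\hat M_k-M_k\|\le s^{-\xi-1/2}. \tag{C.3}$$

By (C.2), $f^*=M\beta$ for a vector $\beta$ with $s$ nonzero entries and $\|\beta\|_1\le1/4$. Also $\tau/2\le\|f^*\|\le\tau$. Assumption 4 follows: use this vector at sparsity levels of at least $s$, and the zero vector at smaller levels.

### C.3 An Ill-Posed Nonlinear Model

Define
$$s=\lceil\rho^{-4/(4\xi+1)}\rceil,\qquad t=s^{-1/4},\qquad Q=(1+R_0)/2,\qquad A_1=tQ+1-Q.$$
Let $O=(Y_1,Y_2,Y_3,A_2,A_3,D)$ and $\eta=(\eta_1,\eta_2)\in\mathcal H=L^2(V)\times\mathbb R$. The CMRs are
$$\mathbb E[Y_1-A_1\eta_1(V)\mid V]=0,\qquad\mathbb E[Y_2-QA_2\eta_1(V)]=0,$$
$$\mathbb E[Y_3-A_3\eta_2\mid V]=0,\qquad\mathbb E[Q(D+\eta_2)\eta_1(V)-\theta]=0.$$

We define two families of laws, one with $\tau=0$ and one with $\tau=s^{-\xi}$. In both, $t\tau\le\rho$. Let $u=u_\omega=QR_\omega$ for $1\le\omega\le4^n$, and set
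$$a_0=\Big(0,\frac\rho{16},0,t,0,0\Big),\qquad a_1=\Big(t\rho,0,\frac{3t\tau}{16},\frac18,\frac18,\frac\tau{16}\Big).$$
The conditions of Section C.1 hold for large $n$. The two families share $a_0$, and hence share $P_\star$. By Lemma 8, their mixtures are at total variation distance $o(1)$.

*The parameters.* We have $Qu=u$, $\mathbb Eu=0$ and $\mathbb Eu^2=1/2$. The first, third and fourth restrictions have the unique solution
$$\eta_{01}=\rho u,\qquad\eta_{02}=\tfrac32t\tau,\qquad\theta_0=\rho\tau/32. \tag{C.4}$$
The second restriction also holds, because $\mathbb E[Q(t+u/8)\rho u]=\rho/16$.

*The operator.* Put $\pi=Q(\mathbb E[D\mid V]+\eta_{02})=\frac32t\tau Q+\tau u/16$. Since $\mathbb E[Q\eta_{01}]=0$,
$$Sb=\big(-A_1b_1,\ -\langle tQ+u/8,b_1\rangle,\ -ub_2/8,\ \langle\pi,b_1\rangle\big),$$
$$S^*g=\big(-A_1g_1-(tQ+u/8)g_2+\pi g_4,\ -\langle u,g_3\rangle/8\big).$$

*The dictionary.* For $1\le k\le r=s$, let
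$$w_k=(1-Q)\Big(R_k-\frac1s\sum_{l=1}^sR_l\Big),\qquad\gamma_k=(-Q-w_k,0,0,0).$$
Substitution gives
$$\alpha_k=(tQ+w_k,0),\qquad M_k=t^2v-(w_k,0,0,0),\qquad v=\big(-Q,-\tfrac12,0,\tfrac34\tau\big).$$
Since $t^4=1/s$, the Gram matrix is
$$\tfrac12(I-\mathbf 1\mathbf 1'/s)+\|v\|^2\,\mathbf 1\mathbf 1'/s.$$
Its eigenvalues are $1/2$ and $\|v\|^2=\frac34+\frac9{16}\tau^2\le2$. Thus Assumption 2 holds.

*The OR-IV.* Take $f=(0,0,0,1)$ and $\sigma=(1+3\tau^2/4)^{-1}$. Then
$$f-\sigma\tau v=\sigma(\tau Q,\tau/2,0,1).$$
This function is annihilated by $S^*$, because $-t\tau Q-(tQ+u/8)\tau/2+\pi=0$. Moreover, $\sum_kw_k=0$ implies that $\sigma\tau v=M\beta$ with $\beta_k=\sigma\tau/\sqrt s$ for all $k$. Therefore
$$f^*=\sigma\tau v,\qquad\|\beta\|_1\le\tau\sqrt s\le1,\qquad\tau/2\le\|f^*\|\le\tau. \tag{C.5}$$
Assumption 4 follows as in the sparse design.

*The pilots.* Take $\hat\eta=0$ and $\hat\alpha_k=\alpha_k$. Let $\hat M_k$ be $M_k$ with its last entry set to zero, and let $\hat\nu$ be $\nu$ evaluated at $\hat\eta$. None of these depends on $\omega$ or $\tau$.

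By (C.4), $\|\hat\eta-\eta_0\|\le2\rho$. Only the last row of $\nu$, namely $(Q(D+\eta_2),Q\eta_1)$, depends on $\eta$. Hence $\|\hat\nu-\nu\|\le2\rho$. Finally, $\|\hat M_k-M_k\|=\frac34t^2\tau\le\rho\le\varepsilon$. Thus Assumption 1 holds with $\delta=\rho$.

### C.4 Completion of the Proofs

In every design take $\Theta=\mathbb R$ and $\tilde\theta=0$. Assumption 5 then holds for the following reasons. The residuals are bounded at the truth, $\partial_\theta m$ is constant, $\theta_0\to0$, and $\|\hat\eta-\eta_0\|=O(\rho)$. In Section C.2, $h(\eta_0+b)=Sb$. In Section C.3,
$$h(\eta_0+b)=Sb+(0,0,0,b_2\langle Q,b_1\rangle).$$
These identities give part i). The limits in iv) exist because all perturbations of $\eta_0$, $\theta_0$ and $\kappa_0$ vanish. The number $-\Upsilon$ is the limit of the last entry of $\kappa_0$, which is at least $1/2$.

**Proof of Theorem 5:** For large $n$, one of the three terms of $\mu$ is always the largest. We choose the design accordingly.

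*Case 1: the largest term is $\varepsilon$.* Use the model of Section C.2 with $r=1$ and $\gamma_1=(0,1)$. Take
$$a_0=(0,\tfrac14),\qquad a_1=(\rho,\varepsilon),\qquad u_\omega=R_\omega,\quad1\le\omega\le4^n.$$
The two families are $\{P_\star\}$ and $\{P_\omega\}$. By Lemma 8, their mixtures are at distance $o(1)$.

Here $\alpha_1=\pi$ and $M_1=S\pi$, with $1/16\le\|M_1\|^2\le2$. By (C.2), Assumption 4 holds with no approximation error. The pilots $\hat\eta=0$, $\hat\alpha_1=1/4$ and $\hat M_1=(-1/4,1/16)$ have errors at most $\rho$, $\varepsilon$ and $2\varepsilon$, respectively.

Under $P_\star$ we have $\theta_0=0$, and the first entry of $\kappa_0$ is constant. Under $P_\omega$ we have $\theta_0=\rho\varepsilon$, and that entry has inner product at least $\varepsilon/2$ with $R_\omega$. The separations are therefore $\rho\varepsilon$ for $\theta_0$ and at least $\varepsilon/2$ for $\kappa_0$.

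*Case 2: the largest term is $\bar\varepsilon^{\,2\xi/(2\xi+1)}$.* Use the sparse design with
$$s=\lceil(n/\log n)^{1/(2\xi+1)}\rceil,\qquad r=sn\le n^2.$$
Split the indices into $s$ blocks of size $n$, and let $\omega$ select one index from each block. Take $a_0=0$, $a_1=(\min\{\rho,\tau\},\tau)$ and $\hat\eta=0$. By (C.3), the error in each $\hat M_k$ is at most $\bar\varepsilon\le\varepsilon$. The families are again $\{P_\star\}$, under which $f^*=0$, and $\{P_\omega\}$.

We have $\langle u_\omega,u_{\omega'}\rangle=H/s$, where $H$ is binomial with parameters $s$ and $1/n$. Also $n\chi/s\le4n\tau^2/s\le(\log n)/4$. Since $s\le\lceil\sqrt n\rceil$, the quantity (C.1) is at most
$$\mathbb E\,n^{H/4}\le(1+n^{-3/4})^s\to1.$$
The separations are $\tau\min\{\rho,\tau\}$ for $\theta_0$ and at least $\tau/2$ for $\kappa_0$. In this case $\tau$ has the order of $\mu$, and $\mu\ge\rho$. The separations thus have orders $\rho\mu$ and $\mu$.

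*Case 3: the largest term is $\rho^{4\xi/(4\xi+1)}$.* Use the two families of Section C.3. By (C.4) and (C.5), the separations are $\rho s^{-\xi}/32$ for $\theta_0$ and at least $s^{-\xi}/2$ for $\kappa_0$. Here $s^{-\xi}$ has the order of $\rho^{4\xi/(4\xi+1)}$.

In each case, the reduction in Section C.1 gives both lower bounds. Cases 1 and 2 use a well-posed model with known $\nu$. Applying them to the larger term of $\mu^\circ$ proves the last assertion. $\blacksquare$

**Proof of Proposition 6:** Use the sparse design with $r=s=\lceil\varepsilon^{-2/(2\xi+1)}\rceil$ and $\omega=\{1,\dots,s\}$. Take $a_0=0$, $a_1=(0,\tau)$ and $\hat\eta=\rho u_\omega$. Then $\eta_0=0$ and $\theta_0=0$, and Assumption 1 holds by (C.3).

Since $f'\hat M_k=0$ identically, the criterion (3.1) equals
$$1+\mathbb E_n|\hat M\beta|^2+2\lambda\|\beta\|_1.$$
Its unique minimizer is $\beta=0$. The estimated OR-IV is therefore $f$. Its error $\|f^*\|$ lies between $\tau/2$ and $\tau$, and $\tau$ has the order of $\varepsilon^{2\xi/(2\xi+1)}$.

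The DGMM estimator is $n^{-1}\sum_iD_i\hat\eta(V_i)$. It has mean $\rho\tau$ and standard deviation at most $\rho/\sqrt n=o(\rho\tau)$. $\blacksquare$
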